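\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{proposition}{Proposition}

\title{Measuring from the midpoint:\\
A short proof for gradient tracking with approximate Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gower, Le Roux and Bach that SVRG with
Hessian-based control variates converges, near the optimum, at a rate set by the
condition number of the full objective. We measure the distance from the
iterates to the midpoint between the optimum and the snapshot. The variance then
cancels against a term already in the recursion, and no longer has to be split
at the optimum. The proof takes half a page, improves the constants, and covers
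approximate Hessians, which the original proof leaves out. Finally, we show by
example that two thresholds in the printed statement are misscaled. It is the
correctly scaled statement that we prove.
\end{abstract}

\section{Introduction}
Fitting a model to $N$ samples usually means finding the minimizer
$\theta_\ast\in\R^d$ of an average
\[
F(\theta)=\frac1N\sum_{i=1}^N f_i(\theta).
\]
Suppose that $F$ is $\mu$-strongly convex and $L$-smooth, and that each $f_i$ is
convex and $L_{\max}$-smooth. Batch gradient descent can take steps of order
$1/L$. Methods that see one sample at a time are usually held to steps of order
$1/L_{\max}$, which can be far smaller. The following results are the background
to this note.

SVRG \citep{jz} corrects each stochastic gradient with gradients computed at a
snapshot $\bar\theta$, and converges linearly with epochs of length
$O(L_{\max}/\mu)$. Its proof follows $\norm{\theta_t-\theta_\ast}^2$ and splits
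the noise at $\theta_\ast$, into one part for the iterate and one for the
snapshot. Later accounts keep this plan \citep{bubeck,sebbouh,lodhi}.

SVRG2 \citep{glb} adds a Hessian term to the correction. For generalized linear
models, Proposition~1 of that paper states that the stepsize $1/(4L)$ and epochs
of length $16L/\mu$ suffice, in a neighborhood of $\theta_\ast$ whose radius does
not depend on $\mu$. The statement allows approximate Hessians. The proof, which
splits a fourth power at $\theta_\ast$, treats exact Hessians only.

\citet{ty} offer a simplified analysis of SVRG2 and of some approximate variants,
again by splitting at $\theta_\ast$. They assume that every $f_i$ is strongly
convex and use stepsizes below $1/L_{\max}$, so their theorems do not give the
dependence on $L/\mu$.

This note contributes the following:
\begin{itemize}
\item After recalling the method in Section~\ref{sec:control}, we state in
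Section~\ref{sec:theory} one bound for exact and approximate Hessians. It gives
the factor $9/14$ per epoch, in place of $3/4$, on a larger neighborhood.
\item We prove this bound in Appendix~\ref{app:main}, with no splitting and no
auxiliary lemma. Changing one line gives the global stability result of
\citet{glb} as well.
\item We show in Section~\ref{sec:theory} that the original proposition is false
with its thresholds as printed, and that scale invariance dictates the
correction.
\end{itemize}

The closest argument to ours is the analysis of Katyusha \citep{katyusha}. The
idea of bounding the variance by the Bregman divergence between the snapshot and
the iterate comes from Lemma~2.4 of that paper. There, the linear term of the
divergence is canceled by changing the algorithm, so that each query point is
pulled toward the snapshot with weight $1/2$. We leave the algorithm alone and
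put that weight in the point of comparison. Comparing with a convex combination
of the optimum and an earlier iterate is itself a familiar device for accelerated
methods \citep[e.g.,][]{tseng}. Our final summation is the usual one of
\citet{jz}.

\section{Second-order control variates}
\label{sec:control}
We write $\E_i$ for the average over $i\in\{1,\dots,N\}$, primes for derivatives,
and $\Delta(\theta)=F(\theta)-F(\theta_\ast)$ for the error. Given a snapshot
$\bar\theta$ and symmetric matrices $H_i$ that approximate $f_i''(\bar\theta)$,
the control variates and the gradient estimate of SVRG2 are
\[
z_i(\theta)=f_i'(\bar\theta)+H_i(\theta-\bar\theta),
\qquad
\tilde g_i(\theta)=f_i'(\theta)-z_i(\theta)+\E_j z_j(\theta).
\]
The estimate has mean $F'(\theta)$, and it has the same variance as the residual
$r_i(\theta)=f_i'(\theta)-z_i(\theta)$. Hence
\begin{equation}\label{eq:moment}
\E_i\norm{\tilde g_i(\theta)}^2\leqslant
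\E_i\norm{r_i(\theta)}^2+\norm{F'(\theta)}^2 .
\end{equation}
An epoch on a closed convex set $\Theta$ starts at $\theta_0=\bar\theta\in\Theta$,
draws independent uniform indices $i_0,\dots,i_{T-1}$, and computes
\begin{equation}\label{eq:epoch}
\theta_{t+1}=\Pi_\Theta\big(\theta_t-\gamma\,\tilde g_{i_t}(\theta_t)\big),
\qquad
\hat\theta=\frac1T\sum_{t=0}^{T-1}\theta_t ,
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection. The average $\hat\theta$ is the
next snapshot. This is the epoch analyzed by \citet[Appendix~A]{glb}. Their
pseudo-code returns the last iterate instead, a variant that neither their proof
nor ours covers.

\section{Convergence Analysis and Discussion}
\label{sec:theory}
\textbf{The rate:}
All proofs are in the Appendix. The assumptions are those of
\citet[Section~5]{glb}.\footnote{We spell out what is implicit there. The
projection step needs $\Theta$ to be convex and to contain $\theta_\ast$, the
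Taylor bound needs a two-sided bound on $\varphi_i'''$, and all the proposed
approximations $H_i$ are symmetric.}
\begin{itemize}
\item $\Theta$ is compact and convex, contains $\theta_\ast$, and lies within
distance $D$ of $\theta_\ast$.
\item $\mu I\preccurlyeq F''(\theta)\preccurlyeq LI$ for $\theta\in\Theta$, with
$\mu>0$.
\item $f_i(\theta)=\varphi_i(x_i^\top\theta)$ with $\norm{x_i}\leqslant R$. For
$\theta\in\Theta$, we have $0<\alpha\leqslant\varphi_i''(x_i^\top\theta)\leqslant1$
and $|\varphi_i'''(x_i^\top\theta)|\leqslant\beta$.
\item $\E_i\big[(f_i''(\bar\theta)-H_i)^2\big]\preccurlyeq\eta R^2F''(\bar\theta)$.
Exact Hessians correspond to $\eta=0$.
\end{itemize}

\begin{proposition}\label{prop:main}
Let $\delta=\beta R^2D+R\sqrt\eta$. If $0<\gamma\leqslant1/(4L)$ and
$\gamma\delta^2\leqslant\alpha/2$, then for every $T\geqslant1$,
\begin{equation}\label{eq:rate}
\E\,\Delta(\hat\theta)\leqslant
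\frac47\Big(1+\frac1{2\mu\gamma T}\Big)\Delta(\bar\theta).
\end{equation}
In particular, if $\gamma=1/(4L)$, $T\geqslant16L/\mu$ and
\begin{equation}\label{eq:ours}
D^2\leqslant\frac{L\alpha}{2\beta^2R^4},\qquad
\eta\leqslant\frac{L\alpha}{2R^2},
\end{equation}
then one epoch multiplies the expected error by at most $9/14<3/4$.
\end{proposition}

Since $\hat\theta\in\Theta$, the bound can be iterated as long as the assumption
on the $H_i$ holds at each snapshot. Relative precision $\varepsilon$ then costs
$O\big((N+\frac L\mu)\log\frac1\varepsilon\big)$ gradient and Hessian
evaluations. Neither threshold in~\eqref{eq:ours} involves $\mu$.

\medskip\noindent
\textbf{Relation to the original statement:}
Proposition~1 of \citet{glb} claims the factor $3/4$, for the same $\gamma$ and
$T$, under the conditions
\begin{equation}\label{eq:printed}
D^2\leqslant\frac{L\alpha}{8\beta^2R^2},\qquad
\eta\leqslant\frac{L\alpha}{8\beta^2}.
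\end{equation}
These appear to be misprints. Each of the two thresholds fails on its own.

\begin{proposition}\label{prop:counter}
There are two problems satisfying the four assumptions and~\eqref{eq:printed},
with $\gamma=1/(4L)$ and some $T\geqslant16L/\mu$, on which
$\Delta(\hat\theta)>\Delta(\bar\theta)$ for every draw of the indices. The first
has $R=1$ and the second has $\eta=0$.
\end{proposition}

A change of units shows how to correct them. For $b,c>0$, replace $x_i$ by
$bx_i$, $\varphi_i$ by $c^2\varphi_i(\cdot/c)$ and $H_i$ by $b^2H_i$, and
multiply $\Theta$ and $\bar\theta$ by $c/b$. Then $(D,R,L,\mu,\beta)$ becomes
$(cD/b,\,bR,\,b^2L,\,b^2\mu,\,\beta/c)$. With $\gamma=1/(4L)$ the iterates are
only rescaled, and $\alpha$, $\eta$ and $\Delta(\hat\theta)/\Delta(\bar\theta)$
do not change. Exactly one choice of the powers of $\beta$ and $R$
makes~\eqref{eq:printed} invariant, namely
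\begin{equation}\label{eq:corrected}
D^2\leqslant\frac{L\alpha}{8\beta^2R^4},\qquad
\eta\leqslant\frac{L\alpha}{8R^2}.
\end{equation}
Proposition~\ref{prop:main} contains each of the following:
\begin{itemize}
\item The original proposition under~\eqref{eq:corrected}, with a factor of four
to spare in both thresholds.
\item The statement proved in the original appendix, which assumes $\eta=0$ and
$D^2\leqslant L\alpha/(4\beta^2R^4)$.
\item The printed statement whenever $R(1+1/\beta)\leqslant4$, because
\eqref{eq:printed} gives $\delta\leqslant R(1+1/\beta)\sqrt{L\alpha/8}$.
\end{itemize}

\noindent
\textbf{Difference with the original proof:}
The noise vanishes at $\bar\theta$, whereas the gradient vanishes at
$\theta_\ast$. The original proof measures everything from $\theta_\ast$. It
therefore splits $(x_i^\top(\theta-\bar\theta))^4$ into two fourth powers,
reduces each to a square, and converts each square into an error. One error is
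absorbed in the descent term, and the other is carried into the contraction
factor, each under its own smallness condition.

We instead charge the two terms of~\eqref{eq:moment} to the two points where they
vanish. The noise is paid for by $F'(\theta)^\top(\theta-\bar\theta)$ and the
gradient by $F'(\theta)^\top(\theta-\theta_\ast)$. The sum of these inner
products is exactly the cross term that appears when we expand the squared
distance to the midpoint of $\bar\theta$ and $\theta_\ast$.

\section{Conclusion}
Moving the point of comparison halfway to the snapshot reduces the analysis of
SVRG2 to adding two inequalities. The Taylor remainder and the error in the
Hessians enter through the single number $\delta$, so the exact, approximate and
global cases share one proof. We do not know whether the last iterate obeys a
similar bound under~\eqref{eq:ours}.

\begin{thebibliography}{9}
\bibitem[Allen-Zhu(2017)]{katyusha}
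Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient
methods. In \emph{STOC}, 2017. Numbering as in arXiv:1603.05953v6.

\bibitem[Bubeck(2015)]{bubeck}
S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and
Trends in Machine Learning}, 8(3--4), 2015.

\bibitem[Gower et~al.(2018)]{glb}
R.~M. Gower, N.~Le~Roux and F.~Bach. Tracking the gradients using the Hessian: A
new look at variance reducing stochastic methods. In \emph{AISTATS}, PMLR
84:707--715, 2018. Numbering as in arXiv:1710.07462.

\bibitem[Johnson and Zhang(2013)]{jz}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using
predictive variance reduction. In \emph{NIPS}, 2013.

\bibitem[Lodhi(2026)]{lodhi}
A.~Lodhi. Variance reduction note 4: The convergence of SVRG. arXiv:2611.05075,
2026.

\bibitem[Sebbouh et~al.(2019)]{sebbouh}
O.~Sebbouh, N.~Gazagnadou, S.~Jelassi, F.~Bach and R.~M. Gower. Towards closing
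the gap between the theory and practice of SVRG. In \emph{NeurIPS}, 2019.

\bibitem[Tankaria and Yamashita(2022)]{ty}
H.~Tankaria and N.~Yamashita. A stochastic variance reduced gradient using
Barzilai-Borwein techniques as second order information. arXiv:2208.11075, 2022.

\bibitem[Tseng(2008)]{tseng}
P.~Tseng. On accelerated proximal gradient methods for convex-concave
optimization. Manuscript, University of Washington, 2008.
\end{thebibliography}

\appendix
\section{Convergence Analysis: Proofs}

\subsection{SVRG2 near the optimum (Proposition~\ref{prop:main})}
\label{app:main}
Fix $\theta\in\Theta$ and put $u=\theta-\bar\theta$, $v=\theta-\theta_\ast$ and
$q=\E_i(x_i^\top u)^2$.

\medskip\noindent
\textbf{The noise.}
Taylor's formula for $\varphi_i'$ and the bound $\norm u\leqslant2D$ give
\begin{equation}\label{eq:taylor}
r_i(\theta)=c_ix_i+\big(f_i''(\bar\theta)-H_i\big)u,
\qquad
|c_i|\leqslant\tfrac\beta2(x_i^\top u)^2\leqslant\beta RD\,|x_i^\top u| .
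\end{equation}
The first term has mean square at most $\beta^2R^4D^2q$, and the second at most
$\eta R^2u^\top F''(\bar\theta)u\leqslant\eta R^2q$. So
$\E_i\norm{r_i(\theta)}^2\leqslant\delta^2q$ by the triangle inequality in mean
square. Using $\gamma\delta^2\leqslant\alpha/2$, and then
$\varphi_i''\geqslant\alpha$ between $\theta$ and $\bar\theta$,
\begin{equation}\label{eq:noise}
\gamma\,\E_i\norm{r_i(\theta)}^2\;\leqslant\;\tfrac\alpha2\,q
\;\leqslant\;F'(\theta)^\top u+\Delta(\bar\theta)-\Delta(\theta).
\end{equation}

\noindent
\textbf{The gradient.}
We have $F'(\theta)=Av$, where $A=\int_0^1F''(\theta_\ast+sv)\,ds$ satisfies
$A^2\preccurlyeq LA$. Using $\gamma L\leqslant1/4$, and then the convexity
inequality $\Delta(\theta)\leqslant F'(\theta)^\top v$,
\begin{equation}\label{eq:grad}
\gamma\norm{F'(\theta)}^2\;\leqslant\;\tfrac14F'(\theta)^\top v
\;\leqslant\;F'(\theta)^\top v-\tfrac34\Delta(\theta).
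\end{equation}

\noindent
\textbf{The sum.}
Let $m=\frac12(\bar\theta+\theta_\ast)$, so that $u+v=2(\theta-m)$. As
$m\in\Theta$, the projection does not increase the distance to $m$. By
\eqref{eq:moment}, \eqref{eq:noise} and \eqref{eq:grad} at $\theta=\theta_t$,
\begin{align*}
\E\big[\norm{\theta_{t+1}-m}^2\,\big|\,\theta_t\big]-\norm{\theta_t-m}^2
&\leqslant-\gamma F'(\theta_t)^\top(u+v)+\gamma^2\,\E_i\norm{\tilde g_i(\theta_t)}^2\\
&\leqslant\gamma\Delta(\bar\theta)-\tfrac74\gamma\Delta(\theta_t).
\end{align*}
Take expectations and sum over $t<T$. Strong convexity gives
$\norm{\theta_0-m}^2=\frac14\norm{\bar\theta-\theta_\ast}^2
\leqslant\Delta(\bar\theta)/(2\mu)$, so
\[
\tfrac74\gamma\sum_{t=0}^{T-1}\E\,\Delta(\theta_t)
\leqslant\Big(\gamma T+\frac1{2\mu}\Big)\Delta(\bar\theta),
\]
and~\eqref{eq:rate} follows by Jensen's inequality. In the particular case,
\eqref{eq:ours} gives $\delta^2\leqslant2L\alpha$, which is
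$\gamma\delta^2\leqslant\alpha/2$. Also $2\mu\gamma T\geqslant8$, so the factor
is at most $\frac47\cdot\frac98=\frac9{14}$. \qed

\subsection{SVRG2 far from the optimum}
The constants $D$ and $\beta$ were used only to bound $c_i$
in~\eqref{eq:taylor}. Since $\varphi_i''\in[\alpha,1]$, the mean value theorem
also gives $|c_i|\leqslant|x_i^\top u|$. Thus~\eqref{eq:rate} holds with
$\delta=R(1+\sqrt\eta)$ even if $\Theta$ is unbounded, and with no assumption on
$\varphi_i'''$. We may always take $L=R^2$. For every $\eta\leqslant1$, the
stepsize $\gamma=\alpha/(8R^2)$ then meets both conditions, and
$T\geqslant64R^2/(\alpha\mu)$ gives the factor $17/28<3/4$. The case $\eta=0$ is
the stability result of \citet[Appendix~A.3]{glb}.

\subsection{The printed thresholds (Proposition~\ref{prop:counter})}
Take $d=N$, $x_i=Re_i$ and $\varphi_i=\varphi$, where $\varphi(0)=\varphi'(0)=0$
and $\alpha\leqslant\varphi''\leqslant1$ on $\R$. Then $\theta_\ast=0$,
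$L=R^2/N$ and $\mu=\alpha L$. Let every coordinate of $\bar\theta$ equal $a/R$,
let $H_i=h\,x_ix_i^\top$, and put $\ell(s)=\varphi'(a)+h(s-a)$. In the variable
$w=R\theta$, the update with $\gamma=1/(4L)$ and no projection reads
\[
w^{(j)}_{t+1}=w^{(j)}_t-\tfrac14\,\ell\big(w^{(j)}_t\big)
-\tfrac N4\,\mathbf 1_{\{j=i_t\}}\,(\varphi'-\ell)\big(w^{(j)}_t\big),
\qquad j=1,\dots,N.
\]
This recursion does not involve $R$ and has finitely many trajectories of length
$T$. They all lie in a ball $\norm w\leqslant M$, with $M$ independent of $R$. We
take for $\Theta$ the ball of radius $D=M/R$ about $0$, so the projection never
acts.

At least $N-T$ coordinates are never sampled. Each of them follows
$s_{t+1}=s_t-\frac14\ell(s_t)$ from $s_0=a$. Let $\hat s$ be the average of
$s_0,\dots,s_{T-1}$. Since $\varphi\geqslant0$, every draw of the indices
satisfies
\begin{equation}\label{eq:lower}
\frac{\Delta(\hat\theta)}{\Delta(\bar\theta)}\geqslant
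\Big(1-\frac TN\Big)\frac{\varphi(\hat s)}{\varphi(a)}.
\end{equation}

\noindent
\textbf{The threshold on $\eta$.}
Let $\varphi(s)=s^2/2$, $R=a=1$ and $h=0$, so that $\alpha=\eta=1$. Let
$T=25\geqslant16L/\mu$ and $N=50$. Every $\beta>0$ bounds $|\varphi'''|$, and a
small enough one satisfies~\eqref{eq:printed}. Here $s_t=1-t/4$ and $\hat s=-2$,
so the right-hand side of~\eqref{eq:lower} equals $2$.

\medskip\noindent
\textbf{The threshold on $D$.}
Let $\varphi(s)=(3s^2+4-4\cos s)/10$, so that $\alpha=1/5$ and $\beta=2/5$. Let
$a=\pi$ and $h=\varphi''(\pi)=1/5$, so that $\eta=0$. Let
$T=120\geqslant16L/\mu=80$ and $N=360$. Condition~\eqref{eq:printed} reduces to
$M^2/R^2\leqslant\alpha/(8\beta^2N)$, which holds for large $R$. Here
$\ell(s)=(s+2\pi)/5$, so
\[
s_t=-2\pi+3\pi\big(\tfrac{19}{20}\big)^t,
\qquad
\hat s\leqslant-2\pi+\frac{60\pi}T=-\frac{3\pi}2 .
\]
Therefore $\varphi(\hat s)\geqslant27\pi^2/40$, while
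$\varphi(\pi)=(3\pi^2+8)/10<16\pi^2/40$. The right-hand side of~\eqref{eq:lower}
exceeds $\frac23\cdot\frac{27}{16}=\frac98$. \qed

\medskip
In both examples $s_T\leqslant\hat s<0$ and $(1-T/N)\hat s^2>a^2$. The printed
statement thus also fails if the epoch returns its last iterate, or if the error
is measured by the distance to $\theta_\ast$.

\end{document}
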